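\documentclass[10pt]{article}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\bN}{\overline{N}}

\title{\bf Confidence intervals for least squares regression\\ via biased signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Barrera's confidence bounds for the
average $L^{2}$-error of truncated least squares regression with independent,
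possibly nonstationary samples. Resampling each observation according to a
biased coin reduces the problem to a single sum with random signs, which is
then controlled by Hoeffding's lemma and one covering of the hypotheses.

The hypotheses and the expected empirical $L^{1}$ covering numbers are those
of the original statements, and the constants are smaller.
\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

This paper revisits the main result of Barrera \cite[Theorem 4.1]{Bar22} and
its version for bounded hypotheses \cite[Theorem 4.2]{Bar22}. These bound, in
probability, the $L^{2}$-error of a truncated least squares estimator in terms
of an expected covering number of the hypotheses. The difficulty in both lies
in estimating
\begin{equation}\label{eq:intro}
\sup_{f\in\cF}\{L(f)-\lambda\hL(f)\},\qquad \lambda>1,
\end{equation}
where $\hL(f)$ is the excess quadratic loss of $f$ on the sample and $L(f)$ is
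its expectation.

In \cite{Bar22} this estimate is quoted from Barrera and Gobet \cite{BG19},
who refine, and extend to nonstationary samples, an inequality of Lee,
Bartlett and Williamson \cite{LBW96}. The textbook proof of that inequality
\cite[Theorem 11.4]{GKKW02} is long. It passes to a ghost sample by
Chebyshev's inequality. It then replaces second moments by empirical ones
through a second uniform deviation theorem \cite[Theorem 11.6]{GKKW02}, which
has its own symmetrization and covering argument. Only after this come the
random signs, the main covering and Bernstein's inequality.

More economical treatments of quantities like \eqref{eq:intro} come from the
theory of shifted and offset processes \cite{Weg03,LM12}, developed for
i.i.d.\ samples and with other complexity measures in view. Liang, Rakhlin and
Sridharan \cite{LRS15} separate a quadratic process from a multiplier process,
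and use contraction arguments in expectation and a lower isometry assumption
in probability. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV24} obtain
exponential tails from a comparison of Laplace transforms followed by an
exponential Efron--Stein inequality. The work closest to ours is the shifted
symmetrization of Zhivotovskiy and Hanneke
\cite[Lemmas 5, 6 and Corollary 7]{ZH18}, which Yang, Sun and Roy \cite{YSR19}
combine with an exponential moment bound for binary losses. There fair signs
are shifted by a constant and the symmetrized supremum is split in two; the
version in probability again goes through Chebyshev's inequality.

Our proof rests on two observations.
\begin{enumerate}
\item If the signs are \emph{biased}, with odds $1:\lambda$, then
$L(f)-\lambda\hL(f)$ is exactly $1+\lambda$ times a conditional expectation of
one signed sum. There is nothing to split, and no threshold on the size of the
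deviation.
\item If we condition \emph{only on the covariates}, the bias alone makes an
exponential moment of each term of that sum at most one. There is therefore no
need to compare empirical and true second moments.
\end{enumerate}
Summing over a covering finishes the argument. The only tools are Hoeffding's
lemma and the inequalities of Jensen and Markov.

Several ingredients are borrowed. The first observation is a variant of
\cite[Lemma 5]{ZH18}, although we do not know of an earlier appearance in this
form. Applying Jensen's inequality to a ghost sample inside a convex function
is a classical way to reach tail bounds: see \cite{Pan03}, and \cite{Por26}
for a recent use. Selecting between two copies of each observation by a fair
coin is the basis of the fast rates in \cite{SZ20,GSZ21}. Bounds of the form
``exponential moment at most one'' are the standard route to fast rates
\cite{vE15}, and summing them over a finite set is the finite class argument
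of \cite{LRS15}. Our contribution is the combination above, which yields the
theorems of \cite{Bar22} for all values of their parameters.\footnote{We do
not revisit the survey of the Rademacher theory in \cite[Section 3]{Bar22},
nor the remarks there on transferring estimates to mixing samples.}

\subsubsection*{Organization of the paper}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:dev} contains the
whole probabilistic argument, which ends in an estimate of \eqref{eq:intro}.
Section \ref{sec:ci} deduces the confidence intervals and compares the
constants with those of \cite{Bar22}.

\section{Preliminary conventions}\label{sec:pre}

Section \ref{sec:not} describes the setting, which is that of
\cite[Section 4]{Bar22}. Section \ref{sec:hoe} states the one exponential
inequality that we use.

\subsection{Notation and setup}\label{sec:not}

\noindent{\itshape\bfseries The sample.}
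We write $z_{1:n}$ for $(z_{1},\dots,z_{n})$. Let $S$ be a Polish space and
let $Z_{k}=(X_{k},Y_{k})$, $1\le k\le n$, be independent random elements of
$S\times\R$, whose laws may differ. Fix $B>0$, put
$T_{B}y:=(y\vee(-B))\wedge B$, and choose Borel functions
$\phi_{k}:S\to[-B,B]$ with $\phi_{k}(X_{k})=\E[T_{B}Y_{k}\mid X_{k}]$ a.s. We
denote by $Z'_{1:n}$ an independent copy of $Z_{1:n}$, and by $\|\cdot\|_{k}$
the $L^{2}$ norm for the law of $X_{k}$.

\medskip
\noindent{\itshape\bfseries Excess losses.}
For a Borel function $g:S\to\R$ let
\begin{gather*}
h_{g,k}(x,y):=(g(x)-T_{B}y)^{2}-(\phi_{k}(x)-T_{B}y)^{2},\\
\hL(g):=\sum_{k=1}^{n}h_{g,k}(Z_{k}),\qquad
L(g):=\sum_{k=1}^{n}\E[h_{g,k}(Z_{k})]=\sum_{k=1}^{n}\|g-\phi_{k}\|_{k}^{2}.
\end{gather*}
The last equality follows by conditioning on $X_{k}$ and using the identity
\begin{equation}\label{eq:square}
(v-y)^{2}-(m-y)^{2}=(v-m)^{2}-2(v-m)(y-m).
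\end{equation}

\medskip
\noindent{\itshape\bfseries Pointwise measurability.}
As in \cite{Bar22}, families of functions are assumed to be pointwise
measurable: they consist of Borel functions, and each member is a pointwise
limit of a sequence from a fixed countable subfamily. By bounded convergence,
the suprema below can be computed over that subfamily. All families are
nonempty.

\medskip
\noindent{\itshape\bfseries Covering numbers.}
Let $\cF$ be a family of functions $S\to[-B,B]$ and let $r\ge0$. An
\emph{$r$-covering of $\cF$ at $x_{1:n}$} is a set $V\subset\R^{n}$ such that
for each $f\in\cF$ some $v\in V$ satisfies
\[
\sum_{k=1}^{n}|f(x_{k})-v_{k}|\le nr .
\]
By truncating coordinates we may always take $V\subset[-B,B]^{n}$. We write
$\cN_{1}(\cF,x_{1:n},r)$ for the least size of such a set,\footnote{This is a
Borel function of $x_{1:n}$. Indeed, it is at most $j$ exactly when the
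minimum of $\sup_{f}\min_{i\le j}\sum_{k}|f(x_{k})-v_{k}^{i}|$ over
$(v^{1},\dots,v^{j})\in[-B,B]^{nj}$ is at most $nr$. By continuity in the
$v^{i}$, that minimum is an infimum over a countable dense set.} and
\[
\bN(\cF,r):=\E[\cN_{1}(\cF,X_{1:n},r)]\ge1 .
\]

\subsection{Hoeffding's lemma}\label{sec:hoe}

If a random variable $\xi$ takes its values in an interval of length $\ell$,
then \cite{Hoe63}
\begin{equation}\label{eq:hoe}
\E[e^{s\xi}]\le\exp\big(s\,\E[\xi]+s^{2}\ell^{2}/8\big)
\qquad\text{for every }s\in\R .
\end{equation}

\section{Deviation bounds via biased signs}\label{sec:dev}

We prove the two observations from the introduction in Sections
\ref{sec:sym} and \ref{sec:one}, and combine them in Section \ref{sec:uni}.
Throughout, $\lambda>1$ is fixed, $\cF$ is a family of functions $S\to[-B,B]$,
and $D$ stands for either one of the two deviations
\[
D^{+}:=\sup_{f\in\cF}\{L(f)-\lambda\hL(f)\},\qquad
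D^{-}:=\sup_{f\in\cF}\{\hL(f)-\lambda L(f)\}.
\]
We let $U_{1:n}$ be i.i.d.\ signs, independent of $(Z_{1:n},Z'_{1:n})$, with
\[
\PP(U_{k}=1)=\frac{1}{1+\lambda},\qquad
\PP(U_{k}=-1)=\frac{\lambda}{1+\lambda},
\]
and we put
\[
M:=\sup_{f\in\cF}\sum_{k=1}^{n}U_{k}h_{f,k}(Z_{k}),\qquad
t:=\frac{1}{4B^{2}}\,\frac{\lambda-1}{\lambda+1}.
\]
Notice that $\E[U_{k}]=-4B^{2}t$.

\subsection{Symmetrization by resampling}\label{sec:sym}

\begin{lem}\label{lem:sym}
We have $\E[e^{tD/(1+\lambda)}]\le\E[e^{tM}]$.
\end{lem}

\begin{proof}
Let $Z^{*}_{k}:=Z'_{k}$ if $U_{k}=1$, and $Z^{*}_{k}:=Z_{k}$ if $U_{k}=-1$.
Conditionally on any value of $U_{1:n}$, the sequence $Z^{*}_{1:n}$ has the
law of $Z_{1:n}$. Hence $M^{*}:=\sup_{f}\sum_{k}U_{k}h_{f,k}(Z^{*}_{k})$ has
the law of $M$. For every $f\in\cF$,
\begin{equation}\label{eq:key}
\E\Big[\sum_{k=1}^{n}U_{k}h_{f,k}(Z^{*}_{k})\Bigm|Z_{1:n}\Big]
=\frac{L(f)-\lambda\hL(f)}{1+\lambda}.
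\end{equation}
Thus $D^{+}/(1+\lambda)\le\E[M^{*}\mid Z_{1:n}]$, and Jensen's inequality
gives the claim. For $D^{-}$, resample when $U_{k}=-1$ instead, which
exchanges $L$ and $\hL$ in \eqref{eq:key}.
\end{proof}

\subsection{The exponential moment of one term}\label{sec:one}

\begin{lem}\label{lem:one}
Let $W\in[-B,B]$ be a random variable with mean $m$, and let $U$ be
independent of $W$ and distributed as $U_{1}$. Then for every $v\in[-B,B]$,
\[
\E\big[\exp\big(tU\,((v-W)^{2}-(m-W)^{2})\big)\big]\le1 .
\]
\end{lem}

\begin{proof}
Let $d:=v-m$, so that $d^{2}\le4B^{2}$. By \eqref{eq:square} the exponent is
$td^{2}U-2tdU(W-m)$. Applying \eqref{eq:hoe} first to $W-m$ given $U$, and
then to $U$, we bound the expectation by
\[
e^{2B^{2}t^{2}d^{2}}\,\E[e^{td^{2}U}]
\le\exp\big(2B^{2}t^{2}d^{2}-4B^{2}t^{2}d^{2}+t^{2}d^{4}/2\big)\le1 .
\qedhere
\]
\end{proof}

\subsection{The uniform deviation inequality}\label{sec:uni}

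\begin{thm}\label{thm:dev}
Let $K(\lambda):=4B^{2}(\lambda+1)^{2}/(\lambda-1)$. For every $r\ge0$,
\begin{equation}\label{eq:mgf}
\E\Big[\exp\Big(\frac{D-4(1+\lambda)Bnr}{K(\lambda)}\Big)\Big]\le\bN(\cF,r).
\end{equation}
In particular, for every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:dev}
D\le4(1+\lambda)Bnr+K(\lambda)\log\frac{\bN(\cF,r)}{\delta}.
\end{equation}
\end{thm}

\begin{proof}
We may assume that $\bN(\cF,r)<\infty$. Condition on $X_{1:n}=x_{1:n}$. For
almost every $x_{1:n}$, the variables $U_{1},\dots,U_{n},Y_{1},\dots,Y_{n}$
are then independent, the signs keep their law, and $W_{k}:=T_{B}Y_{k}$ has
mean $m_{k}:=\phi_{k}(x_{k})$.

Let $V\subset[-B,B]^{n}$ be a smallest $r$-covering of $\cF$ at $x_{1:n}$. For
$|w|\le B$ the map $u\mapsto(u-w)^{2}$ is $4B$-Lipschitz on $[-B,B]$, and
therefore
\[
e^{tM}\le e^{4Btnr}\sum_{v\in V}\prod_{k=1}^{n}
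\exp\big(tU_{k}\,((v_{k}-W_{k})^{2}-(m_{k}-W_{k})^{2})\big).
\]
By Lemma \ref{lem:one}, each product has conditional expectation at most one,
so
\[
\E[e^{tM}\mid X_{1:n}=x_{1:n}]\le e^{4Btnr}\,\cN_{1}(\cF,x_{1:n},r).
\]
Integrate over $x_{1:n}$ and apply Lemma \ref{lem:sym}. Since
$t/(1+\lambda)=1/K(\lambda)$, this gives \eqref{eq:mgf}. Markov's inequality
then gives \eqref{eq:dev}.
\end{proof}

\begin{rem}
The constant $K(\lambda)$ in \eqref{eq:mgf} is optimal up to a factor $8$, for
every $\lambda>1$. Take $n=1$, $r=0$, let $Y_{1}$ be uniform on $\{-B,B\}$ and
independent of $X_{1}$, and let $\cF$ consist of one constant $d$. For $D^{+}$
and a constant $K>0$ in place of $K(\lambda)$, \eqref{eq:mgf} reads
$\cosh(2\lambda Bd/K)\le\exp((\lambda-1)d^{2}/K)$. Letting $d\to0$ forces
$K\ge2B^{2}\lambda^{2}/(\lambda-1)\ge K(\lambda)/8$.
\end{rem}

\section{Confidence intervals for truncated least squares}\label{sec:ci}

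It remains to apply Theorem \ref{thm:dev} to the estimator. Section
\ref{sec:set} recalls the constants of \cite{Bar22} and checks that they
dominate ours. Section \ref{sec:main} proves the main theorem, Section
\ref{sec:rem} comments on it, and Section \ref{sec:bdd} treats bounded
hypotheses.

\subsection{Setting and constants}\label{sec:set}

Let $\cG$ be a family of functions $S\to\R$, not necessarily bounded, and let
$T_{B}\cG:=\{T_{B}g:g\in\cG\}$. Assume that there are minimizers
\[
\hat g\in\arg\min_{g\in\cG}\sum_{k=1}^{n}(g(X_{k})-T_{B}Y_{k})^{2},\qquad
\tilde g\in\arg\min_{g\in\cG}\sum_{k=1}^{n}\E[(g(X_{k})-T_{B}Y_{k})^{2}].
\]
Equivalently, $\hat g$ minimizes $\hL$ and $\tilde g$ minimizes
$L$.\footnote{As is implicit in \cite{Bar22}, $\hat g(x)$ is jointly
measurable in the sample and $x$, and $L(\tilde g)<\infty$, so that both sides
of \eqref{eq:main} are defined.} The estimator is $\hat\phi:=T_{B}\hat g$.

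For $c,\lambda>1$ and $\epsilon>0$, the bounds of \cite{Bar22} involve
\begin{align*}
r(c,\lambda,\epsilon)&:=\frac{(1-1/c)\,\epsilon}{32B(\lambda(c-1)+1)},\\
a(c,\lambda,\epsilon)&:=2(c+1)(2c+3)\,\bN\big(T_{B}\cG,r(c,\lambda,\epsilon)\big),\\
\epsilon_{n}=\epsilon_{n}(c,\lambda)&:=8B^{2}\Big(\sqrt{(\lambda-1)^{2}+c(c+1)\lambda^{2}/n}-(\lambda-1)\Big),\\
b=b(c,\lambda)&:=\frac{(1-1/c)^{3}(1-1/\lambda)}
{32B^{2}\big(\tfrac13(1-1/c)(1-1/\lambda)+2\lambda-1\big)^{2}},
\end{align*}
through the remainder
\[
\Delta_{n}(c,\lambda,\delta):=(n\epsilon_{n})\vee
\Big(\frac{1}{b}\log\frac{a(c,\lambda,\epsilon_{n})}{\delta}\Big).
\]

Put $K'(\lambda):=4B^{2}(3\lambda-1)^{2}/(\lambda-1)$. From
$r(c,\lambda,\epsilon)\le\epsilon/(32B\lambda c)$ and
$\lambda+1\le3\lambda-1\le2(2\lambda-1)$ we get
\begin{equation}\label{eq:const}
\begin{gathered}
4(1+\lambda)B\,r(c,\lambda,\epsilon)\le\frac{\epsilon}{c},\\
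K(\lambda)\le K'(\lambda)\le\frac{16B^{2}(2\lambda-1)^{2}}{\lambda-1}
\le\frac{1-1/c}{2b}.
\end{gathered}
\end{equation}
A convex combination of two numbers, here with weights $1/c$ and $1-1/c$, is
at most their maximum. Hence, for $r=r(c,\lambda,\epsilon_{n})$ and
$\delta\in(0,1)$,
\begin{equation}\label{eq:compare}
4(1+\lambda)Bnr+\big(K(\lambda)+K'(\lambda)\big)
\log\frac{\bN(T_{B}\cG,r)}{\delta}\le\Delta_{n}(c,\lambda,\delta).
\end{equation}

\subsection{The deviation of the \texorpdfstring{$L^{2}$}{L2}-error}\label{sec:main}

The second assertion below is \cite[Theorem 4.1]{Bar22}.

\begin{thm}\label{thm:main}
For every $\lambda>1$, $r\ge0$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:sharp}
L(\hat\phi)\le\lambda\hL(\tilde g)+4(1+\lambda)Bnr
+K(\lambda)\log\frac{\bN(T_{B}\cG,r)}{\delta}.
\end{equation}
In particular, for every $c>1$, with probability at least $1-\delta$,
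\begin{multline}\label{eq:main}
\E\Big[\sum_{k=1}^{n}\big(h_{\hat\phi,k}(Z'_{k})-h_{\tilde g,k}(Z'_{k})\big)
\Bigm|Z_{1:n}\Big]\\
\le\sum_{k=1}^{n}\big(\lambda h_{\tilde g,k}(Z_{k})
-\E[h_{\tilde g,k}(Z_{k})]\big)+\Delta_{n}(c,\lambda,\delta).
\end{multline}
\end{thm}

\begin{proof}
Truncation does not increase the distance to a point of $[-B,B]$, so
$\hL(\hat\phi)\le\hL(\hat g)\le\hL(\tilde g)$. With $\cF=T_{B}\cG$ this gives
\[
L(\hat\phi)-\lambda\hL(\tilde g)\le L(\hat\phi)-\lambda\hL(\hat\phi)\le D^{+},
\]
and \eqref{eq:sharp} follows from \eqref{eq:dev}. The left-hand side of
\eqref{eq:main} equals $L(\hat\phi)-L(\tilde g)$. To obtain \eqref{eq:main},
subtract $L(\tilde g)$ from both sides of \eqref{eq:sharp}, take
$r=r(c,\lambda,\epsilon_{n})$, and use \eqref{eq:compare}.
\end{proof}

\subsection{Remarks on the bound}\label{sec:rem}

\begin{rem}
The inequality that \cite{Bar22} quotes from \cite{BG19} is
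$\PP(D^{+}\ge n\epsilon)\le a(c,\lambda,\epsilon)e^{-bn\epsilon}$, for
$\cF=T_{B}\cG$ and $\epsilon\ge\epsilon_{n}$. From \eqref{eq:mgf},
\eqref{eq:const} and Markov's inequality we get
\[
\PP(D^{+}\ge n\epsilon)\le
\bN\big(T_{B}\cG,r(c,\lambda,\epsilon)\big)\,e^{-2bn\epsilon}
\qquad\text{for every }\epsilon>0 .
\]
Thus the threshold $\epsilon_{n}$ and the factor $2(c+1)(2c+3)$ can be
dropped, and the exponent can be doubled.
\end{rem}

\begin{rem}
The numerical optimization in \cite[Section 4.3]{Bar22} leads to
$1.29<\lambda<1.3$ and $r=0.094B/n$. In the normalization of \eqref{eq:main},
and with $\bN=\bN(T_{B}\cG,r)$, the remainder obtained there is
$3292B^{2}(1+\log(\bN/\delta))$. For the same $\lambda$ and $r$, the remainder
in \eqref{eq:sharp} is at most $B^{2}(0.87+73\log(\bN/\delta))$.
\end{rem}

\subsection{The \texorpdfstring{$L^{2}$}{L2}-error with bounded hypotheses}\label{sec:bdd}

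When $\cG$ is bounded by $B$, Theorem \ref{thm:dev} also controls the random
term $\hL(\tilde g)$. The next statement implies \cite[Theorem 4.2]{Bar22},
which has $6\lambda-5$ in place of $2\lambda-1$ and $6\Delta_{n}$ in place of
$\Delta_{n}$.

\begin{thm}\label{thm:bdd}
Assume that $|g|\le B$ for all $g\in\cG$. For every $c,\lambda>1$ and
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1n\sum_{k=1}^{n}\|\hat g-\phi_{k}\|_{k}^{2}\le
(2\lambda-1)\inf_{g\in\cG}\frac1n\sum_{k=1}^{n}\|g-\phi_{k}\|_{k}^{2}
+\frac{\Delta_{n}(c,\lambda,\delta/2)}{n}.
\]
\end{thm}

\begin{proof}
Let $\mu:=2-1/\lambda>1$, so that $\lambda\mu=2\lambda-1$ and
$\lambda K(\mu)=K'(\lambda)$. Apply \eqref{eq:dev} to $D^{-}$ with
$\cF=\{\tilde g\}$, $r=0$ and $\mu$ in place of $\lambda$. The covering number
is one, so with probability at least $1-\delta/2$,
\[
\lambda\hL(\tilde g)\le(2\lambda-1)L(\tilde g)+K'(\lambda)\log(2/\delta).
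\]
Insert this into \eqref{eq:sharp}, taken at level $\delta/2$ with
$r=r(c,\lambda,\epsilon_{n})$. Since $\hat\phi=\hat g$, the claim follows from
\eqref{eq:compare}.
\end{proof}

The passage to untruncated responses is the same as in
\cite[Corollary 4.1]{Bar22}, and it inherits the smaller constants.

\begin{cor}
Assume in addition that each $Y_{k}$ is square integrable. Let
$\Phi_{k}(X_{k})=\E[Y_{k}\mid X_{k}]$ and
\[
R(g):=\frac1n\sum_{k=1}^{n}\|g-\Phi_{k}\|_{k}^{2},\qquad
\tau:=\frac1n\sum_{k=1}^{n}\E[(|Y_{k}|-B)_{+}^{2}].
\]
For every $c,\lambda>1$, $\eta,\eta'>0$ and $\delta\in(0,1)$, with probability
at least $1-\delta$,
\begin{align*}
R(\hat g)\le{}&(1+\eta)\Big((1+\eta')(2\lambda-1)\inf_{g\in\cG}R(g)
+\frac{\Delta_{n}(c,\lambda,\delta/2)}{n}\Big)\\
&+\big(1+1/\eta+(1+\eta)(1+1/\eta')(2\lambda-1)\big)\,\tau .
\end{align*}
\end{cor}

\begin{proof}
By Jensen's inequality,
$\frac1n\sum_{k}\|\phi_{k}-\Phi_{k}\|_{k}^{2}\le\tau$. Since
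$(u+v)^{2}\le(1+\eta)u^{2}+(1+1/\eta)v^{2}$, we have, for every $g\in\cG$,
\[
R(\hat g)\le(1+\eta)\frac{L(\hat g)}{n}+(1+1/\eta)\tau,\qquad
\frac{L(g)}{n}\le(1+\eta')R(g)+(1+1/\eta')\tau .
\]
Combine these two inequalities with Theorem \ref{thm:bdd}.
\end{proof}

\begin{thebibliography}{GKKW02}

\bibitem[Bar22]{Bar22} D.~Barrera.
Confidence intervals for nonparametric regression.
arXiv:2203.10643, 2022.

\bibitem[BG19]{BG19} D.~Barrera and E.~Gobet.
Quantitative bounds for concentration-of-measure inequalities and empirical
regression: the independent case.
\emph{J. Complexity}, 52:45--81, 2019.

\bibitem[GKKW02]{GKKW02} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem[GSZ21]{GSZ21} P.~Gr\"unwald, T.~Steinke and L.~Zakynthinou.
PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that
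handle general VC classes.
In \emph{COLT}, 2021. arXiv:2106.09683.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[KRV24]{KRV24} V.~Kanade, P.~Rebeschini and T.~Va\v{s}kevi\v{c}ius.
Exponential tail local Rademacher complexity risk bounds without the Bernstein
condition.
\emph{J. Mach. Learn. Res.}, 25(388):1--43, 2024.

\bibitem[LBW96]{LBW96} W.~S. Lee, P.~L. Bartlett and R.~C. Williamson.
Efficient agnostic learning of neural networks with bounded fan-in.
\emph{IEEE Trans. Inform. Theory}, 42:2118--2132, 1996.

\bibitem[LM12]{LM12} G.~Lecu\'e and C.~Mitchell.
Oracle inequalities for cross-validation type procedures.
\emph{Electron. J. Stat.}, 6:1803--1837, 2012.

\bibitem[LRS15]{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
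In \emph{COLT}, 2015. arXiv:1502.06134.

\bibitem[Pan03]{Pan03} D.~Panchenko.
Symmetrization approach to concentration inequalities for empirical processes.
\emph{Ann. Probab.}, 31:2068--2081, 2003.

\bibitem[Por26]{Por26} F.~Portier.
A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, 2026.

\bibitem[SZ20]{SZ20} T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
In \emph{COLT}, 2020.

\bibitem[vE+15]{vE15} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and
R.~Williamson.
Fast rates in statistical and online learning.
\emph{J. Mach. Learn. Res.}, 16:1793--1861, 2015.

\bibitem[Weg03]{Weg03} M.~Wegkamp.
Model selection in nonparametric regression.
\emph{Ann. Statist.}, 31:252--273, 2003.

\bibitem[YSR19]{YSR19} J.~Yang, S.~Sun and D.~M. Roy.
Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes.
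In \emph{NeurIPS}, 2019. arXiv:1908.07585.

\bibitem[ZH18]{ZH18} N.~Zhivotovskiy and S.~Hanneke.
Localization of VC classes: beyond local Rademacher complexities.
\emph{Theoret. Comput. Sci.}, 742:27--49, 2018.
Statements are numbered as in arXiv:1606.00922.

\end{thebibliography}
\end{document}
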